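\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{A Short Proof for Online EFX Allocations with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents with the same additive, normalized valuation share a sequence of goods, each of which must be given away on arrival. A prediction of the values is available in advance, and its error is its total variation distance from the truth. The main theorem of Melissourgos and Protopapas says that, for $a\in(\frac{\sqrt5-1}{2},1]$, an $a$-approximate \emph{envy-free up to any good (EFX)} allocation can be found online when the error is at most $\frac{(4+a-a^2)(1-a)}{(2+a)(5-a)(1+a)}$.

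We give a short, self-contained proof of this guarantee, using a simpler algorithm. One selection rule replaces the case analysis of the original argument. The proof works up to the larger error $\frac25\cdot\frac{1-a}{1+a}$, and the algorithm needs to know neither $a$ nor the error. An instance with five goods shows that the constant $\frac25$ is best possible.
\end{abstract}

\section{Introduction}

An allocation is \emph{envy-free} if no agent prefers the bundle of another to her own. With indivisible goods this may be impossible, and a standard substitute is \emph{envy-freeness up to any good (EFX)}~\cite{GMT14,CKM19}, in which one arbitrary good is deleted from the other bundle before the comparison. Its approximate version, \emph{$a$-EFX}~\cite{PR20}, asks only that an agent's bundle be worth at least $a$ times what is left after the deletion.

In the \emph{online} setting, goods appear one by one and no assignment can be undone. Even for two agents with identical additive valuations of known total, the best achievable factor is then $\varphi-1\approx0.618$, where $\varphi$ is the golden ratio~\cite{MP25,NPT26}. To get past this barrier, Melissourgos and Protopapas~\cite{MP25} give the algorithm a \emph{prediction} of the value of each good. Their main positive result (Theorem~14 of that paper) is that, for two such agents and $a\in(\varphi-1,1]$, an $a$-EFX allocation can be computed with constant work per good whenever the total variation error of the prediction is at most
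\[
 d_{\max}(a):=\frac{4+a-a^2}{(2+a)(5-a)}\cdot\frac{1-a}{1+a}.
\]

Their proof starts from the \emph{longest-processing-time-first (LPT)} partition of the predicted values, and follows it if it is balanced enough. Otherwise the partition is classified into four forms, which are subdivided by the true values and by the arrival order, and which use different thresholds. Predictions with at most three goods are handled by a separate algorithm.

\subsection{Our results}

We ask whether this classification is needed, and find that it is not. Our main result (Theorem~\ref{thm:main}) is that Algorithm~\ref{alg:main} returns an $a$-EFX allocation whenever the error is at most $\frac25\cdot\frac{1-a}{1+a}$. This bound is at least $d_{\max}(a)$, so the guarantee of~\cite{MP25} follows for the full range of $a$, with the same running time, and with no assumption on the true number of goods (Corollary~\ref{cor:MP}). The larger bound was previously stated only for predictions with two distinct values~\cite[Corollary~19]{MP25}.

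The idea is as follows. It is safe to follow LPT unless any two of the three largest predicted goods make up at least half of the predicted total. In that case, agent~2 is content with any two of the three, so agent~1 may choose one. She takes \emph{the first whose true value is at least the predicted value of each later one}. Her choice falls short of the best of the three by at most the prediction error, and this is all that the analysis needs. The complete proof is in Section~\ref{sec:positive}.

Theorem~14 of~\cite{MP25} is phrased as a guarantee for Algorithm~3 of that paper, whereas we prove the guarantee for a different algorithm. Some change is necessary: in the August 2025 version, to which all our references point, that algorithm can fail in a case whose analysis is omitted there (Example~\ref{ex:form4}).

Independently of the main proof, we show that for $a>0.9$ no algorithm tolerates an error above $\frac{2}{1+4a}\cdot\frac{1-a}{1+a}$ (Theorem~\ref{thm:lower}). Thus, as $a\to1$, the largest tolerable error is asymptotic to $(1-a)/5$. The bounds of~\cite[Theorems~10 and~14]{MP25} placed it asymptotically between $(1-a)/6$ and $(1-a)/4$.

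\subsection{Further related work}

We keep the outline of~\cite{MP25}: follow LPT when it is balanced, and otherwise give two of the three largest predicted goods to one agent and everything else to the other. The LPT rule goes back to Graham~\cite{Gra69}, and its EFX property is folklore. Our treatment of the balanced case, including the number $\frac25$, condenses Propositions~8, 17 and~18 of~\cite{MP25}, and we prove all that we use. The simplification lies in the unbalanced case.

Choosing one item online with the help of predicted values is the subject of the secretary problem with predictions~\cite{FY23,BMM24}, where the arrival order is usually random. In fair division, Neoh, Peters and Teh~\cite{NPT26} compare each arriving good with the remaining predicted values in order to simulate a picking sequence. Our selection rule makes the same kind of comparison for a single pick. Their predictions give the multiset of values without the order, a model developed further in~\cite{NT26}. Chen~\cite{Che26} studies online EFX under a multiplicative error on each good. These works use other error models, and we know of no other proof of the theorem considered here.

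\section{Preliminaries}\label{sec:prelim}

We write $x^+:=\max\{x,0\}$. Valuations are non-negative and additive, so $f(S)=\sum_{g\in S}f(g)$ for a valuation $f$ and a set $S$ of goods.

\paragraph{The model}
Goods $g_1,\dots,g_T$ arrive in this order, and two agents share a \emph{true valuation} $v$ with $\sum_{t\le T}v(g_t)=1$. Beforehand, the algorithm receives a \emph{prediction} $p=(p(g_1),\dots,p(g_{T'}))$, whose entries are non-negative and also sum to $1$. It is not told $T$, which may differ from $T'$. At time $t$ it learns $v(g_t)$ and must give $g_t$ to an agent for good. All algorithms are deterministic.

Missing entries of $p$ or $v$ are taken to be $0$. The \emph{error} is $D:=\frac12\sum_g|p(g)-v(g)|$, and the \emph{accuracy} is $1-D$. Since $p$ and $v$ have equal totals,
\begin{equation}\label{eq:tv}
 \sum_g\bigl(p(g)-v(g)\bigr)^+=\sum_g\bigl(v(g)-p(g)\bigr)^+=D,
 \quad\text{so}\quad |v(S)-p(S)|\le D\ \text{ for all } S.
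\end{equation}

\paragraph{Approximate envy-freeness}
An \emph{allocation} is a partition $(B_1,B_2)$ of the goods that arrive. For $a\in[0,1]$, it is \emph{$a$-EFX} if
\[
 v(B_i)\ge a\cdot v(B_{3-i}\setminus\{g\})\qquad\text{for all } i\in\{1,2\}\text{ and } g\in B_{3-i}.
\]
As in~\cite{MP25}, the deleted good $g$ may have value $0$.

\section{Algorithms with Predictions}

We first bound the error that any algorithm can tolerate, and then prove the main theorem. The two subsections can be read in either order.

\subsection{An impossibility result}

\begin{theorem}\label{thm:lower}
Consider two agents with identical, additive, normalized valuations. Let $a\in(0.9,1]$ and $d>\frac{2}{1+4a}\cdot\frac{1-a}{1+a}$. No online algorithm returns an $a$-EFX allocation on every instance of error at most $d$, even if it knows $a$, $d$, and that $T=T'=5$.
\end{theorem}

\begin{proof}
By continuity, there is $b\in[0.9,a)$ with $2(1-b)/W\le d$, where $W:=(1+b)(1+4b)$. We measure values in units of $1/W$, so that the total is $W$. Let $s:=4b^2+b-3$, and note that $0<s\le3b-1<2$. The prediction is
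\[
 p=(0,\ s,\ 1+b,\ 1+b,\ 2+2b),
\]
and the first three goods arrive as predicted. Call the recipient of $g_1$ agent~1. If the final allocation is $a$-EFX, then deleting $g_1$ gives $v(B_2)\ge a\,v(B_1)$, and hence
\[
 v(B_2)\ge\tfrac{a}{1+a}\,W>b(1+4b)>4 .
\]
The adversary chooses the last two values according to who holds $g_3$. In both cases the error is $2(1-b)$ units.

(i) If $g_3\in B_1$, let $v(g_4)=3b-1$ and $v(g_5)=4$. To exceed $4$, the bundle $B_2$ must contain $g_5$ and one of $g_2,g_4$. Deleting the latter good leaves at least $4$, while $v(B_1)\le(1+b)+(3b-1)=4b$.

(ii) If $g_3\in B_2$, let $v(g_4)=3-b$ and $v(g_5)=4b$. Suppose first that $g_4\in B_2$. As $v(g_3)+v(g_4)=4$, the bundle $B_2$ also contains one of $g_2,g_5$. Deleting that good leaves at least $4$, while $v(B_1)\le4b$. Suppose next that $g_4\in B_1$. As $v(g_2)+v(g_3)<4$, we have $g_5\in B_2$. Deleting $g_3$ leaves at least $4b$, while $v(B_1)\le s+3-b=4b^2$.

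Since $b<a$, the $a$-EFX condition of agent~1 fails in every case.
\end{proof}

\subsection{The positive result}\label{sec:positive}

We may assume that $T\ge T'\ge3$. Indeed, the algorithm can pad $p$ with zeros to length $3$. If $T<T'$, then for the analysis we let the missing goods arrive at the end with true value $0$. This changes neither the error nor any earlier decision, and an $a$-EFX allocation remains $a$-EFX when goods of value $0$ are discarded.

Let $h_1,\dots,h_{T'}$ be the goods $g_1,\dots,g_{T'}$ sorted so that $p(h_1)\ge\dots\ge p(h_{T'})$. The \emph{LPT partition} is built from two empty bundles by adding $h_1,h_2,\dots$ in turn to the bundle that is currently lighter under $p$, with ties broken arbitrarily. We name the final bundles $A_1,A_2$ so that $p(A_1)\le\frac12\le p(A_2)$.

\begin{algorithm}[ht]
\caption{Two agents with identical, additive valuations}\label{alg:main}
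\begin{algorithmic}[1]
\REQUIRE A prediction $p$; the true values are revealed online.
\ENSURE An allocation $(B_1,B_2)$.
\IF{$p(h_2)+p(h_3)<\frac12$}
  \STATE \emph{Follow.} Give the goods of $A_2$ to agent 2, and every other good to agent 1.
\ELSE
  \STATE \emph{Select.} Let $c_1,c_2,c_3$ be the goods $h_1,h_2,h_3$ in order of arrival.
  \STATE Set $\theta_1:=\max\{p(c_2),p(c_3)\}$, \ $\theta_2:=p(c_3)$, \ $\theta_3:=0$.
  \STATE Give the first $c_j$ with $v(c_j)\ge\theta_j$ to agent 1, and the other two to agent 2.
  \STATE Give every good outside $\{c_1,c_2,c_3\}$ to agent 1.
\ENDIF
\end{algorithmic}
\end{algorithm}

Each good is assigned at the moment it arrives. In the \emph{Select} branch, $\theta_3=0$ ensures that some $c_j$ is chosen.

\begin{theorem}\label{thm:main}
Consider two agents with identical, additive, normalized valuations, and let $a\in[0,1]$. If the prediction has error $D\le\frac25\cdot\frac{1-a}{1+a}$, then Algorithm~\ref{alg:main} returns an $a$-EFX allocation. After $O(T'\log T')$ preprocessing, it uses a constant number of basic operations per good.
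\end{theorem}

We use one lemma for each branch.

\begin{lemma}\label{lem:follow}
In the \emph{Follow} branch, $p(A_2\setminus\{g\})\le p(A_1)$ for all $g\in A_2$. Moreover, if $|A_2|\ge2$, then $p(A_1)\ge\frac25$.
\end{lemma}

\begin{proof}
The last good $h$ added to $A_2$ joined the lighter bundle, so $p(A_2)-p(h)\le p(A_1)$. As $h$ has the least predicted value in $A_2$, the first claim follows.

Suppose that $|A_2|\ge2$ and $p(A_1)<\frac25$. Then $p(h)\ge p(A_2)-p(A_1)>\frac15$. Just before $h$ was added, each bundle was worth less than $\frac25$ and consisted of goods worth more than $\frac15$, and the lighter bundle was non-empty. So each held exactly one good. Hence $h=h_3$ and $p(h_2)+p(h_3)=p(A_2)\ge\frac12$, contrary to the condition of the branch.
\end{proof}

\begin{lemma}\label{lem:select}
In the \emph{Select} branch, the chosen good $c_j$ satisfies $v(c_i)\le v(c_j)+D$ for all $i$.
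\end{lemma}

\begin{proof}
If $i>j$, then $v(c_i)\le p(c_i)+D\le\theta_j+D\le v(c_j)+D$. For $i<j$, put $\mu_k:=\max\{v(c_k),\theta_k\}$. Each $c_k$ with $k<j$ was passed over, so
\[
 \mu_k=\theta_k=\max\{p(c_{k+1}),\theta_{k+1}\}\le\mu_{k+1}+\bigl(p(c_{k+1})-v(c_{k+1})\bigr)^+ .
\]
Summing over $k=i,\dots,j-1$ and using~\eqref{eq:tv} gives $v(c_i)\le\mu_i\le\mu_j+D=v(c_j)+D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $D$ says that
\begin{equation}\label{eq:slack}
 x-D\ge a\,(x+D)\qquad\text{for all } x\ge\tfrac25 .
\end{equation}
In both branches $p(B_2)\ge\frac12$. By~\eqref{eq:tv} and~\eqref{eq:slack}, $v(B_2)\ge\frac12-D\ge a\,(\frac12+D)\ge a\,v(B_1)$, which settles agent~2. For agent~1, fix $g\in B_2$. We must show that $v(B_1)\ge a\,v(B_2\setminus\{g\})$.

\smallskip
\emph{Follow.} Here $B_2=A_2$ and $B_1\supseteq A_1$. If $B_2=\{g\}$, there is nothing to prove. Otherwise, \eqref{eq:tv}, \eqref{eq:slack} and Lemma~\ref{lem:follow} give
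\[
 v(B_1)\ge p(A_1)-D\ge a\,\bigl(p(A_1)+D\bigr)\ge a\,\bigl(p(B_2\setminus\{g\})+D\bigr)\ge a\,v(B_2\setminus\{g\}).
\]

\emph{Select.} Here $B_2$ consists of two goods. Let $w$ be the larger of their true values, so that $v(B_2\setminus\{g\})\le w$. If $w\le\frac1{2+a}$, then $v(B_1)\ge1-2w\ge aw$. If $w>\frac1{2+a}$, then $D\le\frac{2(1-a)}{5(1+a)}\le\frac{1-a}{2+a}\le(1-a)w$, and Lemma~\ref{lem:select} gives $v(B_1)\ge w-D\ge aw$.

\smallskip
Finally, sorting and LPT take $O(T'\log T')$ time. Each arrival then needs a table lookup and, for $c_1,c_2,c_3$, a check of whether a good has already been chosen and at most one comparison with a threshold.
\end{proof}

\begin{corollary}[The guarantee of {\cite[Theorem~14]{MP25}}]\label{cor:MP}
Consider two agents with identical, additive, normalized valuations, and let $a\in(\varphi-1,1]$. If the prediction has accuracy at least $1-\frac{(4+a-a^2)(1-a)}{(2+a)(5-a)(1+a)}$, then Algorithm~\ref{alg:main} returns an $a$-EFX allocation, using a constant number of basic operations per time-step.
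\end{corollary}

\begin{proof}
Since $2(2+a)(5-a)-5(4+a-a^2)=a+3a^2>0$, we have $d_{\max}(a)\le\frac25\cdot\frac{1-a}{1+a}$, and Theorem~\ref{thm:main} applies.
\end{proof}

Algorithm~\ref{alg:main} uses neither $a$ nor $D$, so it is $\frac{2-5D}{2+5D}$-EFX on every instance whose actual error is $D\le\frac25$. At accuracy $0.945$, for instance, the factor is $0.758$, against $0.734$ in~\cite{MP25}. The following example compares the two algorithms on a single instance.

\begin{example}\label{ex:form4}
Let $a=\frac34$, so that $d_{\max}(a)=\frac{67}{187}\cdot\frac17>0.051$. Take
\[
 p=(0.35,\ 0.345,\ 0.3,\ 0.005),\qquad v=(0.37,\ 0.37,\ 0.255,\ 0.005),
\]
for which $D=0.045$. Algorithm~\ref{alg:main} selects $g_1$ and returns $(\{g_1,g_4\},\{g_2,g_3\})$, which is exactly EFX.

The LPT partition has $A_2=\{g_2,g_3\}$ and $p(A_1)=0.355<\frac{67}{187}$, which is case~(i) of Form~4 in~\cite{MP25}. Algorithm~3 of that paper then uses the threshold $0.345+d_{\max}(a)/2>0.37$, and gives both $g_1$ and $g_2$ to agent~2. Agent~1 is left with at most $0.26<\frac34\cdot0.37$, so that allocation is not $\frac34$-EFX.
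\end{example}

\section{Conclusions and open problems}

For two agents with identical valuations, LPT together with one online choice among three goods gives an $a$-EFX allocation up to error $\frac25\cdot\frac{1-a}{1+a}$. Letting $a\to1$ in Theorem~\ref{thm:lower} shows that no larger constant can replace $\frac25$, even for algorithms that are told the accuracy.

The exact tolerable error for a fixed $a\in(\varphi-1,1)$ remains unknown. It would also be interesting to see whether a similar selection rule improves on following the prediction when there are three or more agents, or when the two valuations differ.

\end{document}
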